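# Polynomial templates for strong ℓ-ifications: the exact existence condition and new companion forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong $\ell$-ification replaces a matrix polynomial by one of degree $\ell$ with the same elementary divisors and the same numbers of left and right minimal indices. For $m\times n$ polynomials of grade $d>\ell$, Dopico, Pérez and Van Dooren constructed strong $\ell$-ifications with uniformly shifted minimal indices when $\ell$ divides $nd$ or $md$. We determine exactly when there is a *template*, that is, a polynomial formula in the coefficients that gives a strong $\ell$-ification of every such matrix polynomial over the algebraic closure of the field. This happens if and only if $\ell$ divides $n\epsilon+m\eta$ for some nonnegative integers with $\epsilon+\eta=d-\ell$. For each such pair we give an explicit template, at most quadratic in the coefficients, that shifts the right and left minimal indices by $\epsilon$ and $\eta$. The quadratic terms cannot always be avoided. We also construct companion forms without assuming that $\ell$ divides $d$. They exist when $d\ge3\ell$ and $\ell$ divides $nd$ or $md$, and for $d\ge6\ell$ they exist if and only if $\gcd(\ell,n-m)$ divides $nd$. Finally, in characteristic other than two, we determine when a template can preserve $T$-palindromic structure.

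## 1. Introduction

Polynomial eigenvalue problems are usually solved by passing to a larger matrix polynomial of lower degree. The classical choice is a pencil, but some structured polynomials of even grade have no strong linearization with the same structure. This is one reason for studying the strong $\ell$-ifications of De Terán, Dopico and Mackey [2]. Over infinite fields, the strong $\ell$-ifications of an individual polynomial were characterized in [4] in terms of its eigenstructure. In computations the eigenstructure is unknown, so one needs a formula that uses only the coefficients and works for all polynomials of a given size $m\times n$ and grade $d$.

The first such formulas were the Frobenius-like companion forms of [2], which require $\ell\mid d$; see [1] for a different approach. De Terán, Dopico and Van Dooren [5] treated the case
$$\ell\mid nd\quad\text{or}\quad \ell\mid md,\tag{1.1}$$
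by solving linear systems. The closest work to ours is that of Dopico, Pérez and Van Dooren [7]. Under (1.1), they construct large families of strong $\ell$-ifications from dual minimal bases, with uniform shifts of the minimal indices and with recovery of eigenvectors and minimal bases. When $\ell\mid d$, they also obtain many companion forms. Structure-preserving formulas are known for palindromic polynomials with $\ell=2$ and $d$ even [9], and for all the usual structures when $d/\ell$ is an odd integer [6].

In [7, Section 1], condition (1.1) is described as the most general one under which a single construction can cover all polynomials of a given size and grade. This is true for square polynomials, but we will see that it is not true for rectangular ones. Our contributions are the following.

First, we replace (1.1) by a necessary and sufficient condition (Theorem 5.2). For $\ell<d$, a polynomial formula valid over the algebraic closure exists if and only if
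$$\epsilon+\eta=d-\ell\quad\text{and}\quad \ell\mid n\epsilon+m\eta\tag{1.2}$$
for some integers $\epsilon,\eta\ge0$. Every such pair of shifts is realized by a formula of degree at most two in the coefficients. For instance, if $|n-m|=1$ and $d\ge2\ell$, no divisibility condition remains. The necessity of (1.2) assumes nothing about block structure or minimal indices.

Second, we construct companion forms, which involve no arithmetic operations (Theorem 5.5). They exist under (1.1) if $d\ge3\ell$, and under (1.2) if $d\ge6\ell$. To our knowledge, these are the first companion $\ell$-ifications with $\ell\nmid d$, even for square polynomials.

Third, in characteristic other than two, we show that a polynomial formula preserving $T$-palindromic structure exists if and only if $\ell\mid nd$ and $d-\ell$ is even (Theorem 5.7).

Section 2 contains the preliminaries. Sections 3 and 4 introduce weights and a bordering operation that lowers them. The constructions appear in Section 5, the necessary conditions in Section 6, and the recovery procedures in Section 7.

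## 2. Notation, definitions, and auxiliary results

Throughout, $m,n\ge1$ and $1\le\ell<d$ are integers, and $\mathbb F$ is a field with algebraic closure $\overline{\mathbb F}$. We write $\mathbb F_d[\lambda]^{m\times n}$ for the space of matrix polynomials $P=\sum_{i=0}^dP_i\lambda^i$ of grade $d$, where $P_d$ may vanish, and we put $\operatorname{rev}_dP=\lambda^dP(1/\lambda)$. The argument $\lambda$ is often omitted.

Unimodular equivalence is denoted by $\sim$. By the Smith form, it can be checked locally: $A\sim B$ if and only if, for each $\lambda_0\in\overline{\mathbb F}$, we have $B=UAV$ with rational matrices $U,V$ that are defined and invertible at $\lambda_0$. A polynomial $L$ of grade $\ell$ is a *strong $\ell$-ification* of $P$ if, for some $s\ge0$,
$$L\sim P\oplus I_s,\qquad \operatorname{rev}_\ell L\sim\operatorname{rev}_dP\oplus I_s .$$
For $s\ge1$, the second relation forces $\deg L=\ell$.

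A *right minimal basis* of $P$ is a polynomial basis of its right null space over $\mathbb F(\lambda)$ with least sum of degrees. These degrees are the *right minimal indices*. The left notions are analogous. We use two facts from [8]. A minimal basis, written as the columns of a matrix, has full rank at every $\lambda_0\in\overline{\mathbb F}$ and is *column reduced*, meaning that the leading coefficients of its columns are independent. If $K$ is column reduced with column degrees $k_j$, then $\deg(Kv)=\max_j(k_j+\deg v_j)$ for every polynomial vector $v$.

**Definition 2.1.** A *template* for $(m,n,d,\ell)$ is a map
$$\mathcal L:\overline{\mathbb F}_d[\lambda]^{m\times n}\longrightarrow\overline{\mathbb F}_\ell[\lambda]^{(m+s)\times(n+s)}$$
such that $\mathcal L[P]$ is a strong $\ell$-ification of $P$ for every $P$, and every entry of every coefficient of $\mathcal L[P]$ is a polynomial over $\mathbb F$ in the entries of $P_0,\dots,P_d$. It is *affine* or *quadratic* if these polynomials have degree at most one or two, respectively. It is a *companion form* if each of them is a constant or a constant multiple of a single entry.

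This is the entrywise notion of companion form used in [2, Definition 5.1] and [7]. Templates are an entrywise version of the blockwise generalized companion $\ell$-ifications of [6]. Note that we require validity over $\overline{\mathbb F}$, so a real formula must also work for complex data. The constructions of [2, 5, 7] have this property, and Section 6 uses it.

**Definition 2.2.** A pair $(\epsilon,\eta)$ of nonnegative integers is *admissible* if it satisfies (1.2).

Section 6 relies on the following known results.

**Theorem 2.3** (Index Sum Theorem [2]). *For a matrix polynomial of grade $\ell$ and normal rank $s$, the degrees of the finite and infinite elementary divisors and the left and right minimal indices add up to $\ell s$.*

**Theorem 2.4.** *Let $R$ be a regular local ring.*

(a) (Unmixedness [10, Section 17].) *An ideal of height $N$ generated by $N$ elements has no embedded primes.*

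(b) (Wiebe [12]; see also [11].) *Let $R$ have dimension $N$, let the entries of $y\in R^N$ generate its maximal ideal $\mathfrak m$, and let $T\in R^{N\times N}$. If the entries of $Ty$ generate an $\mathfrak m$-primary ideal $J$, then $\det T$ generates the socle of $R/J$. In particular, $\det T\ne0$.*

## 3. Weighted matrix polynomials and their extensions

We will lower the degree a few rows and columns at a time. To record the intermediate degrees we use weights, in the manner of the shifted degrees familiar from polynomial matrix computations.

**Definition 3.1.** A $p\times q$ matrix polynomial $Q$ has *row weights* $a\in\mathbb Z_{\ge0}^p$ and *column weights* $b\in\mathbb Z_{\ge0}^q$ if $\deg Q_{ij}\le\ell+a_i+b_j$ for all $i,j$. The weights are regarded as part of the data. The *total weight* is $\sum a_i+\sum b_j$. With $D_a=\operatorname{diag}(\lambda^{a_i})$, we put
$$Q^\sharp=\lambda^\ell D_b\,Q(1/\lambda)^TD_a .$$

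The polynomial $Q^\sharp$ has row weights $b$ and column weights $a$, and $Q^{\sharp\sharp}=Q$. The degree bounds on $Q$ say exactly that $Q^\sharp$ is a polynomial. The *weighted degree* of a polynomial column $v$ of length $q$ is $\max_j(\deg v_j+b_j)$. That of a polynomial row $g$ of length $p$ is $\max_i(\deg g_i+a_i)$.

**Definition 3.2.** Let $Q$ and $Q'$ be weighted matrix polynomials of sizes $p\times q$ and $(p+t)\times(q+t)$. We call $Q'$ an *extension* of $Q$ if the following hold.

- **(E1)** $Q'\sim Q\oplus I_t$.
- **(E2)** There are matrix polynomials $\Phi,\Psi,G,H$ with $Q'\Phi=GQ$ and $\Psi Q'=QH$, where $\Phi(\lambda_0)$ has full column rank $q$ and $\Psi(\lambda_0)$ has full row rank $p$ for all $\lambda_0\in\overline{\mathbb F}$.
- **(E3)** Properties (E1) and (E2) also hold for $Q^\sharp$ and $Q'^\sharp$.
- **(E4)** The maps $v\mapsto\Phi v$ and $g\mapsto g\Psi$ preserve the weighted degrees of the polynomial right and left null vectors of $Q$.

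An extension of an extension is an extension, as one sees by multiplying the corresponding factors in (E2).

If $\epsilon+\eta=d-\ell$, a polynomial $P$ of grade $d$ can be given weight $\eta$ on every row and $\epsilon$ on every column. Then $P^\sharp=(\operatorname{rev}_dP)^T$. Hence any extension of $P$ whose weights are all zero is a strong $\ell$-ification of $P$.

**Definition 3.3.** A template *has shifts* $(\epsilon,\eta)$ if, for every $P$ with the weights just described, $\mathcal L[P]$ with zero weights is an extension of $P$.

Theorem 7.1 shows that such a template increases all right minimal indices by $\epsilon$ and all left minimal indices by $\eta$.

## 4. Bordered matrix polynomials

We now introduce the main tool of this work. It adds one row and one column to a weighted polynomial and lowers its total weight by $\ell$.

Let $Q$ be $p\times q$ with weights $a,b$. Choose integer vectors $\rho$ and $\sigma$ with $0\le\rho_j\le b_j$ and $0\le\sigma_i\le a_i$, such that
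$$r+\tilde r=\ell,\qquad\text{where } r=\textstyle\sum_j\rho_j,\quad \tilde r=\sum_i\sigma_i .$$
Put $a'=a-\sigma$ and $b'=b-\rho$. Column $j$ is *active* if $\rho_j>0$, and row $i$ is *active* if $\sigma_i>0$. We permute the columns so that the active ones come first, in nondecreasing order of weight, and we do the same with the rows. These permutations are undone afterwards.

Let $k$ be the number of active columns, and let $r_j=\rho_1+\dots+\rho_j$, with $r_0=0$. Define
$$Z=D_\rho-\sum_{j=1}^{k-1}e_je_{j+1}^T,\qquad u=\sum_{j=1}^k\lambda^{r_{j-1}}e_j,\qquad w=\sum_{j=1}^k\lambda^{r-r_j}e_j^T,$$
where $e_j$ denotes a standard basis vector. Then
$$\det Z=\lambda^r,\qquad wZ\equiv0\pmod{\lambda^r},\qquad Z^{-1}-\lambda^{-r}uw\ \text{ is a polynomial}.\tag{4.1}$$
This is trivial if $k=0$. If $k>0$, then $wZ=\lambda^re_1^T$. Moreover, for $i,j\le k$ the $(i,j)$ entry of $\lambda^{-r}uw$ is $\lambda^{r_{i-1}-r_j}$, which equals $(Z^{-1})_{ij}$ if $i\le j$ and is a polynomial if $i>j$.

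Define $\tilde Z,\tilde u,\tilde w$ from $\sigma$ in the same way, and put
$$W=D_a\tilde Z(1/\lambda)^TD_{a'}^{-1},\qquad \tilde W=D_bZ(1/\lambda)^TD_{b'}^{-1}.\tag{4.2}$$
The matrix $W$ is unit lower bidiagonal, and its nonzero subdiagonal entries are $-\lambda^{a_{i+1}-a_i+\sigma_i}$. By the ordering of the rows, it is a unimodular polynomial. So is $\tilde W$. Note that $Z$ and $W$ are block diagonal, with an identity block on the inactive indices.

Next we define a row $x$ with entries $x_j$ of grade $\ell+b'_j$, and a column $y$ with entries $y_i$ of grade $\ell+a'_i$. Write
$$\tilde y=\lambda^\ell D_{b'}x(1/\lambda)^T,\qquad \tilde x=\lambda^\ell y(1/\lambda)^TD_{a'}$$
for their transposed reversals, and require
$$\begin{aligned}x&\equiv-w,& y&\equiv W^{-1}Qu&&\pmod{\lambda^{r}},\\ \tilde x&\equiv-\tilde w,&\tilde y&\equiv\tilde W^{-1}Q^\sharp\tilde u&&\pmod{\lambda^{\tilde r}}.\end{aligned}\tag{4.3}$$
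These congruences prescribe the $r$ lowest and the $\tilde r$ highest coefficients of each entry of $x$ and $y$. There is no conflict, since each entry has more than $\ell=r+\tilde r$ coefficients. All remaining coefficients are set to zero.

**Definition 4.1.** The *bordering* of $Q$ is
$$\mathcal B_{\rho,\sigma}(Q)=\begin{bmatrix}C&y\\x&\lambda^r\end{bmatrix},\qquad C=W^{-1}QZ^{-1}+\lambda^{-r}yx .$$
It is *one-sided* if $r=0$ or $\tilde r=0$, and *two-sided* otherwise.

**Theorem 4.2.** *Let $Q'=\mathcal B_{\rho,\sigma}(Q)$.*

(a) *$Q'$ is a matrix polynomial satisfying (E1) and (E2).*

(b) *$Q'$ has row weights $(a',0)$ and column weights $(b',0)$, and $Q'^\sharp=\mathcal B_{\sigma,\rho}(Q^\sharp)$.*

(c) *$Q'$ is an extension of $Q$.*

*Proof.* **Part (a).** Put $A=W^{-1}Q$. By (4.1) and (4.3), the matrices
$$F=Z^{-1}+\lambda^{-r}ux,\qquad f=\lambda^{-r}(Au-y),\qquad \lambda^{-r}xZ$$
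are polynomials. Hence so is $C=AF-fx$. Define
$$\Phi=\begin{bmatrix}Z\\-\lambda^{-r}xZ\end{bmatrix},\qquad \Psi=W\begin{bmatrix}I&f\end{bmatrix}.$$
Multiplication gives
$$Q'\Phi=\begin{bmatrix}W^{-1}\\0\end{bmatrix}Q,\qquad \Psi Q'=Q\begin{bmatrix}F&u\end{bmatrix}.$$
The matrix $\Psi$ has full row rank everywhere because $W$ is unimodular.

Consider a point $\lambda_0$ at which $\lambda^r$ does not vanish. There $Z$ is invertible, so $\Phi(\lambda_0)$ has full rank. The Schur complement of the corner entry of $Q'$ is $W^{-1}QZ^{-1}$, so $Q'$ is equivalent to $Q\oplus1$ at $\lambda_0$.

It remains to consider $\lambda_0=0$ when $r>0$. In this case $x_k(0)=-w_k(0)=-1$. Append the column $e_k$ to $\Phi$ to get a square matrix $V$. Then
$$\det V=\det Z\cdot\lambda^{-r}xZZ^{-1}e_k=x_k,\qquad Q'V=\begin{bmatrix}A&Ce_k\\0&x_k\end{bmatrix}.$$
Thus $V(0)$ is invertible, $\Phi(0)$ has full rank, and $Q'$ is equivalent to $Q\oplus1$ at $0$.

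**Part (b).** Apply the formula defining $\sharp$ to $Q'$, using the stated weights. By (4.2),
$$\lambda^\ell D_{b'}C(1/\lambda)^TD_{a'}=\tilde W^{-1}Q^\sharp\tilde Z^{-1}+\lambda^{-\tilde r}\tilde y\tilde x=:\tilde C,\qquad Q'^\sharp=\begin{bmatrix}\tilde C&\tilde y\\\tilde x&\lambda^{\tilde r}\end{bmatrix}.$$
Replacing $(Q,\rho,\sigma)$ by $(Q^\sharp,\sigma,\rho)$ interchanges the two lines of (4.3). Hence the last matrix is $\mathcal B_{\sigma,\rho}(Q^\sharp)$. It is a polynomial by part (a), and this proves the degree bounds on $Q'$.

**Part (c).** Parts (a) and (b) give (E3), with factors $\tilde\Phi,\tilde\Psi$ constructed as above. To prove (E4), let $v$ be a polynomial right null vector of $Q$, and put $v'=\Phi v$. For an integer $t$, define
$$\hat v=\lambda^tv(1/\lambda)^TD_b^{-1},\qquad \hat v'=\lambda^tv'(1/\lambda)^TD_{(b',0)}^{-1}.$$
These are rational left null vectors of $Q^\sharp$ and $Q'^\sharp$. The weighted degree of $v$ is at most $t$ if and only if $\hat v$ is a polynomial, and likewise for $v'$.

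By (4.2), the first $q$ entries of $\hat v'$ form the row $\hat v\tilde W$. The same is true of the left null vector $\hat v\tilde\Psi$ of $Q'^\sharp$. Since the corner entry of $Q'^\sharp$ is nonzero, a left null vector is determined by these entries. Therefore $\hat v'=\hat v\tilde\Psi$. The matrix $\tilde\Psi$ has full row rank everywhere, so it has a polynomial right inverse. Hence $\hat v'$ is a polynomial if and only if $\hat v$ is, and the weighted degrees agree.

For a left null vector $g$, use $\hat g=\lambda^tD_a^{-1}g(1/\lambda)^T$. The corresponding transform of $g\Psi$ begins with $\tilde Z\hat g$, so it equals $\tilde\Phi\hat g$, and the same argument applies. ∎

### 4.1. Relation to earlier constructions

One-sided borderings are a row-by-row version of the constructions in [5, 7], and the matrices $Z$ are modeled on the zigzag matrices of [3]. The strong block minimal bases polynomials of [7] treat rows and columns separately. As a result, they realize the shifts $(\epsilon,\eta)$ only when $\ell$ divides both $n\epsilon$ and $m\eta$ [7, Section 5.1]. A two-sided bordering combines the two remainders.

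The two-sided operation was suggested by the palindromic quadratification of Huang, Lin and Su [9], which contains the product of the two extreme coefficients. For a scalar quartic $\sum p_i\lambda^i$, with $\ell=2$ and $a=b=\rho=\sigma=1$, Definition 4.1 gives a matrix of their type:
$$\begin{bmatrix}p_1+(1+p_2+p_0p_4)\lambda+p_3\lambda^2&p_0-\lambda^2\\p_4\lambda^2-1&\lambda\end{bmatrix}.$$

## 5. Constructing templates for a given size and grade

### 5.1. The general case

**Lemma 5.1.** *Fix weights whose total is $t\ell$. There is a sequence of $t$ borderings, depending only on the weights, that takes each $Q$ with these weights to an extension $L$ with zero weights. Only the first bordering can be two-sided, and it is one-sided if $\ell$ divides the sum of the column weights. The map $Q\mapsto L$ is given by integer polynomials of degree at most two, and of degree at most one if all the borderings are one-sided.*

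*Proof.* Suppose that $\ell$ does not divide $\sum b_j$. Let $r$ and $\tilde r$ be the remainders of $\sum b_j$ and $\sum a_i$ modulo $\ell$. Then $r+\tilde r=\ell$, and we border using any $\rho\le b$ and $\sigma\le a$ with these sums. In all cases, both weight sums are now multiples of $\ell$, and one-sided borderings reduce them to zero. The result is an extension by Theorem 4.2.

In each bordering, $x$ and $y$ are affine in the coefficients of $Q$, and $W^{-1},\tilde W^{-1},Z^{-1}$ have entries in $\mathbb Z[\lambda,\lambda^{-1}]$. So the only nonlinear term is $\lambda^{-r}yx$. If $\tilde r=0$, then $x=-w$. If $r=0$, then $\tilde x=-\tilde w$. Hence a one-sided bordering is affine. ∎

We can now state the main result.

**Theorem 5.2.** *Let $1\le\ell<d$. A template for $(m,n,d,\ell)$ exists if and only if there is an admissible pair. More precisely:*

(a) *For every admissible pair $(\epsilon,\eta)$ there is a quadratic template with integer coefficients and shifts $(\epsilon,\eta)$. It can be taken affine if $\ell\mid n\epsilon$.*

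(b) *For every template $\mathcal L$ there is an admissible pair $(\epsilon,\eta)$ such that all right minimal indices of $\mathcal L[0]$ equal $\epsilon$, all left minimal indices equal $\eta$, and $\ell s=n\epsilon+m\eta$.*

*Proof.* For part (a), give $P$ the row weights $\eta$ and the column weights $\epsilon$. Its total weight is $n\epsilon+m\eta$, so Lemma 5.1 applies over $\overline{\mathbb F}$. Part (b) is proved in Section 6. ∎

**Corollary 5.3.** *If a template exists, then $\gcd(\ell,n-m)$ divides $nd$. The converse holds if $d\ge2\ell-1$.*

*Proof.* The pair $(\epsilon,d-\ell-\epsilon)$ is admissible if and only if $0\le\epsilon\le d-\ell$ and
$$(n-m)\epsilon\equiv-md\pmod\ell.\tag{5.1}$$
This congruence is solvable if and only if $\gcd(\ell,n-m)$ divides $md$, or equivalently $nd$. If $d\ge2\ell-1$, the allowed values of $\epsilon$ include all residues modulo $\ell$. ∎

**Example 1.** Let $(m,n,d,\ell)=(1,2,5,3)$. Condition (1.1) fails, but $(1,1)$ is admissible. Write $P=\begin{bmatrix}\sum f_i\lambda^i&\sum g_i\lambda^i\end{bmatrix}$ and $h=f_1+g_0$. One bordering gives the strong $3$-ification
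$$\begin{bmatrix}C_1&C_2&f_0+h\lambda-\lambda^3\\f_5\lambda^3-\lambda&g_5\lambda^3-1&\lambda^2\end{bmatrix},$$
where
$$\begin{aligned}C_1&=-g_0+(f_2+f_0f_5)\lambda+(1+f_3+hf_5)\lambda^2+f_4\lambda^3,\\ C_2&=f_2+g_1+(1+f_3+g_2+f_0g_5)\lambda+(f_4+g_3+hg_5)\lambda^2+(f_5+g_4)\lambda^3.\end{aligned}$$
By Theorem 6.2 below, no affine template exists for these parameters.

### 5.2. When the grade is large: companion forms

To avoid arithmetic, we first move all the weight to rows and columns that do not depend on $P$. For this we use a version of the block Kronecker polynomials of [7] with unequal steps.

Let $0=\alpha_0<\dots<\alpha_\mu=\eta$ and $0=\beta_0<\dots<\beta_\nu=\epsilon$ be integer sequences whose consecutive differences are at least $\ell$. We allow $\mu=0$ or $\nu=0$. Let $K_\beta$ be the $\nu\times(\nu+1)$ matrix, with columns numbered from $0$, whose $j$th row has $\lambda^{\beta_j-\beta_{j-1}}$ in column $j-1$, has $-1$ in column $j$, and is zero elsewhere. Define $K_\alpha$ likewise. Consider
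$$Q=\begin{bmatrix}M&K_\alpha^T\otimes I_m\\K_\beta\otimes I_n&0\end{bmatrix},\tag{5.2}$$
where $M$ has blocks $M_{ij}\in\mathbb F_\ell[\lambda]^{m\times n}$ for $0\le i\le\mu$ and $0\le j\le\nu$.

The rows and columns through $M$ get weight zero. The $j$th block row of $K_\beta\otimes I_n$ gets weight $\beta_j-\beta_{j-1}-\ell$, and the $i$th block column of $K_\alpha^T\otimes I_m$ gets weight $\alpha_i-\alpha_{i-1}-\ell$. The total weight is congruent to $n\epsilon+m\eta$ modulo $\ell$. The proof of the next lemma adapts those of [7, Theorem 4.2 and Lemma 6.1].

**Lemma 5.4.** *The polynomial (5.2) is an extension of $P=\sum_{i,j}\lambda^{\alpha_i+\beta_j}M_{ij}$, taken with row weights $\eta$ and column weights $\epsilon$.*

*Proof.* Let $\Lambda_\beta=[\lambda^{\beta_0},\dots,\lambda^{\beta_\nu}]^T$, and let $U_\beta$ be the identity with its first column replaced by $\Lambda_\beta$. Then $U_\beta$ is unimodular and $K_\beta U_\beta=[0\ \ J_\beta]$, where $J_\beta$ is triangular with diagonal entries $-1$. Multiplying $Q$ by $(U_\alpha^T\otimes I_m)\oplus I$ on the left and by $(U_\beta\otimes I_n)\oplus I$ on the right gives
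$$\begin{bmatrix}P&*&0\\X&*&J_\alpha^T\otimes I_m\\0&J_\beta\otimes I_n&0\end{bmatrix}$$
for a polynomial $X$. This proves (E1). It also proves the right-hand half of (E2), with
$$\Phi=\begin{bmatrix}\Lambda_\beta\otimes I_n\\-(J_\alpha^{-T}\otimes I_m)X\end{bmatrix},$$
whose first block is $I_n$.

Let $v\neq0$ be a polynomial vector with $Pv=0$. The upper part of $\Phi v$ has degree $\epsilon+\deg v$. Its lower part $\xi$ satisfies
$$(K_\alpha^T\otimes I_m)\xi=-M(\Lambda_\beta\otimes v).$$
The matrix on the left is column reduced, and each column degree is $\ell$ plus the weight of that column. Hence $\xi$ has weighted degree at most $\epsilon+\deg v$. This proves the right-hand half of (E4). The left-hand statements follow by transposition.

Finally, consider $Q^\sharp$. After reversing the order of the blocks within each group of rows and columns, and changing the signs of the two borders, it has the form (5.2). The new sequences are $\epsilon-\beta_{\nu-j}$ and $\eta-\alpha_{\mu-i}$, and the associated polynomial is
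$$\sum_{i,j}\lambda^{\epsilon-\beta_j+\eta-\alpha_i}(\operatorname{rev}_\ell M_{ij})^T=P^\sharp.$$
This proves (E3). ∎

**Theorem 5.5.** *In each of the following cases there is a companion form in which every entry of $P_0,\dots,P_d$ occurs exactly once and all other coefficient entries are integers.*

(a) *There is an admissible pair with $\epsilon,\eta\ge2\ell$. The form then has shifts $(\epsilon,\eta)$.*

(b) *$\ell$ divides $nd$ or $md$, and either $d\ge3\ell$ or $d\in\{2\ell,2\ell+1\}$. The form then has shifts $(\epsilon,\eta)$ for some admissible pair.*

*Proof.* We will distribute the coefficients of $P$ among the blocks of $M$ so that $P=\sum\lambda^{\alpha_i+\beta_j}M_{ij}$, and then apply Lemma 5.1 to (5.2). By Lemma 5.4, this gives a template with the required shifts.

We first examine what the borderings do to the *main block*, by which we mean the positions initially occupied by $M$. Its rows and columns have weight zero, so they are never active. Suppose that all entries outside the main block of the current matrix $Q$ are independent of $P$, as is true initially. The vectors $Qu$ and $Q^\sharp\tilde u$ involve only active columns and active rows, so $x$ and $y$ are independent of $P$. An entry of $W^{-1}QZ^{-1}$ whose row and column are both inactive equals the corresponding entry of $Q$. Every other entry is a combination of entries of $Q$ in active rows or active columns.

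Consequently, the entries outside the main block remain independent of $P$, and the main block changes only by the corresponding part of $\lambda^{-r}yx$. For a one-sided bordering this part is zero, because $x=-w$ or $\tilde x=-\tilde w$ vanishes on the inactive indices.

To distribute the coefficients, it suffices to find a list of positions $(i,j)$ along which $\alpha_i+\beta_j$ goes from $0$ to $d-\ell$ in increments between $0$ and $\ell$. Each $t\in\{0,\dots,d\}$ can then be written as $\alpha_i+\beta_j+c$, with $(i,j)$ in the list and $0\le c\le\ell$. We fix one such expression for each $t$ and make $P_t$ the coefficient of $\lambda^c$ in $M_{ij}$. All other coefficients of $M$ are zero.

**Part (a).** Write $\epsilon=\nu\ell+e$ and $\eta=\mu\ell+h$ with $0\le e,h<\ell$, so that $\mu,\nu\ge2$. Take
$$\beta=(0,\ell,\dots,(\nu-1)\ell,\ \epsilon),\qquad \alpha=(0,\ \ell+h,\ 2\ell+h,\dots,\mu\ell+h).\tag{5.3}$$
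The list
$$(0,0),\ (0,1),\ (1,0),\dots,(1,\nu-1),\ (2,\nu-1),\ (1,\nu),\ (2,\nu),\dots,(\mu,\nu)$$
has increments $\ell$, $h$ or $e$. Replace $(1,\nu-1)$ by $(2,\nu-2)$, which has the same value of $\alpha_i+\beta_j$. We then have $M_{1,\nu-1}=0$.

Only the first bordering can be two-sided, so suppose that it is. Its active columns lie in the first block column of $K_\alpha^T\otimes I_m$, which has $\lambda^{\ell+h}I_m$ in block row $0$ and $-I_m$ in block row $1$. Modulo $\lambda^r$, only the latter survives. On the main rows, $W^{-1}$ acts as the identity and $\tilde w$ vanishes. By (4.3), the main part of $y$ is therefore supported in block row $1$.

Similarly, the active rows lie in the last block row of $K_\beta\otimes I_n$. After reversal, this row has $I_n$ in block column $\nu-1$ and $-\lambda^{\ell+e}I_n$ in block column $\nu$. Hence the main part of $x$ is supported in block column $\nu-1$.

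Thus the only change to the main block is that an integer matrix polynomial independent of $P$ is placed in the empty position $(1,\nu-1)$. The result is a companion form.

**Part (b).** By transposition, assume that $\ell\mid nd$. If $d\ge3\ell$, take the admissible pair $(\epsilon,\eta)=(d-2\ell,\ell)$. Use (5.3), now with $\mu=1$, $h=0$ and $\nu\ge1$, and the list
$$(0,0),\dots,(0,\nu-1),\ (1,\nu-1),\ (0,\nu),\ (1,\nu).$$
If $d\in\{2\ell,2\ell+1\}$, take $(\epsilon,\eta)=(d-\ell,0)$, $\alpha=(0)$, $\beta=(0,\epsilon)$, and
$$M_{00}=\sum_{t<\epsilon}P_t\lambda^t,\qquad M_{01}=\sum_{t\ge\epsilon}P_t\lambda^{t-\epsilon}.$$
In both cases all column weights in (5.2) are zero. All borderings are therefore one-sided, and the main block is unchanged. ∎

**Corollary 5.6.** (a) *If $d\ge6\ell$, the following are equivalent: a template exists; a companion form exists; $\gcd(\ell,n-m)$ divides $nd$.*

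(b) *If $d\ge4$, a companion form of degree $\ell=2$ exists if and only if $mnd$ is even.*

*Proof.* If (5.1) is solvable, it has a solution with $2\ell\le\epsilon<3\ell$. For $d\ge6\ell$ this gives $\eta\ge2\ell$. So part (a) follows from Corollary 5.3 and Theorem 5.5(a). In part (b), Theorem 5.5(b) applies if $mnd$ is even, and Corollary 5.3 excludes the case where $m,n,d$ are all odd. ∎

**Example 2.** For $m\times2$ polynomials of grade $5$, the construction gives the companion quadratification
$$\begin{bmatrix}P_0+\lambda P_1+\lambda^2P_2&P_3+\lambda P_4+\lambda^2P_5&0\\[2pt] \begin{matrix}0&-\lambda^2\\0&0\\\lambda^2&\lambda\end{matrix}&\begin{matrix}-1&0\\-\lambda&-1\\0&0\end{matrix}&\begin{matrix}-\lambda\\-\lambda^2\\1\end{matrix}\end{bmatrix},$$
of size $(m+3)\times5$ and with shifts $(3,0)$.

### 5.3. When the polynomial is palindromic

A square polynomial of grade $d$ is *$T$-palindromic* if $P=(\operatorname{rev}_dP)^T$. We call a template *$T$-palindromic* if it maps every such polynomial to a $T$-palindromic polynomial of grade $\ell$.

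**Theorem 5.7.** *Let $m=n$, $1\le\ell<d$ and $\operatorname{char}\mathbb F\ne2$. A $T$-palindromic template exists if and only if $\ell\mid nd$ and $d-\ell$ is even.*

*Proof.* **Sufficiency.** Take $\epsilon=\eta=(d-\ell)/2$, so that $\ell\mid2n\epsilon$. With these weights, $P$ is $T$-palindromic exactly when $P=P^\sharp$.

If $\ell$ is even, then $\ell/2$ divides $n\epsilon$. We can therefore reach zero weights using only borderings with $\rho=\sigma$ and $r=\tilde r=\ell/2$, permuting rows and columns alike. By Theorem 4.2(b), each of them preserves the identity $Q=Q^\sharp$. The resulting template need not be quadratic.

If $\ell$ is odd, then $\ell\mid n\epsilon$, and we use a structured block minimal bases polynomial as in [6]. By [3, Theorem 6.1], dual minimal bases with prescribed row degrees exist whenever the two degree sums agree. So there are dual minimal bases $K,N$, where $K$ has $n\epsilon/\ell$ rows of degree $\ell$ and $N$ has $n$ rows of degree $\epsilon$. By [7, Theorems 3.7 and 4.2, and Section 5.2], the map $M\mapsto(\operatorname{rev}_\epsilon N)MN^T$ from grade $\ell$ to grade $d$ is onto, and
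$$\begin{bmatrix}M&(\operatorname{rev}_\ell K)^T\\K&0\end{bmatrix}$$
is a strong $\ell$-ification of the image of $M$. This map commutes with transposed reversal. If $M_0$ is a linear right inverse, then so is $M[P]=\frac12\big(M_0[P]+M_0[P^\sharp]^\sharp\big)$. The latter choice gives a $T$-palindromic template.

**Necessity.** Corollary 5.3 gives $\ell\mid nd$. Let $E=e_1e_1^T$.

Suppose that $\ell$ is odd and $d$ is even. For $T$-palindromic $P$, the matrix $\mathcal L[P](-1)$ is skew-symmetric, so it has even rank. But $P=0$ and $P=\lambda^{d/2}E$ give the ranks $s$ and $s+1$, a contradiction.

Suppose that $\ell$ is even and $d$ is odd. Take $P=\lambda^{(d-1)/2}(1+\lambda)E$ and $R=\lambda^{-\ell/2}\mathcal L[P]$. Since $R(1/\lambda)^T=R(\lambda)$, the matrix $R(-1)$ is symmetric and the derivative $\dot R(-1)$ is skew-symmetric. Let the columns of $X$ be a basis of $\ker R(-1)$. The rank of $X^T\dot R(-1)X$ is even. It is also the rank of the map $\ker R(-1)\to\operatorname{coker}R(-1)$ induced by $\dot R(-1)$. This rank is invariant under local equivalence, and for $P\oplus I_s$ it equals one. This is again a contradiction. ∎

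## 6. Necessary conditions

In this section we work over $\overline{\mathbb F}$. Let $\mathcal L$ be any template. Put $L_0=\mathcal L[0]$, and let $\mathcal L_1[P]$ be the part of $\mathcal L[P]$ that is linear in $P$. Since $L_0$ is a strong $\ell$-ification of zero, both $L_0$ and $\operatorname{rev}_\ell L_0$ have rank $s$ at every point. We identify $m\times n$ matrices with vectors of length $N=mn$.

### 6.1. The shifts of an arbitrary template

**Lemma 6.1.** *Let $\lambda_0\in\overline{\mathbb F}$. Let the columns of $X_0$ and the rows of $Y_0$ be bases of the right and left null spaces of $L_0(\lambda_0)$. There is an invertible linear map $T_0$ of $\overline{\mathbb F}^N$ such that*
$$Y_0\,\mathcal L_1[P](\lambda_0)\,X_0=T_0\big(P(\lambda_0)\big)\quad\text{for all }P.$$

*Proof.* After constant changes of basis, we may assume that $L_0(\lambda_0)=I_s\oplus0$ and that $X_0,Y_0$ select the last $n$ columns and $m$ rows. Partition $\mathcal L[P]=(L_{ij})_{i,j=1}^2$ accordingly. On the Zariski open neighborhood $\Omega=\{\det L_{11}\ne0\}$ of $(0,\lambda_0)$, define
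$$S(P,\lambda)=L_{22}-L_{21}L_{11}^{-1}L_{12}.$$
For $(P,\lambda_1)\in\Omega$, the matrices $I_s\oplus S(P,\cdot)$ and $I_s\oplus P$ are equivalent at $\lambda_1$. Comparing their ideals of minors of order $s+1$ gives
$$\operatorname{ord}_{\lambda_1}S(P,\cdot)=\operatorname{ord}_{\lambda_1}P,\tag{6.1}$$
where $\operatorname{ord}$ is the least order of vanishing of an entry.

Since $L_{12}$ and $L_{21}$ vanish at $(0,\lambda_0)$, the differential of $S(\cdot,\lambda_0)$ at zero is $P\mapsto Y_0\mathcal L_1[P](\lambda_0)X_0$. By (6.1), it vanishes on the subspace $P(\lambda_0)=0$. Hence it has the form $T_0(P(\lambda_0))$ for a linear map $T_0$. We must prove that $T_0$ is invertible.

Put $\tau=\lambda-\lambda_0$. As $d\ge2$, we may restrict to the polynomials $P=z+\tau x+\tau^2y$ with $x,y,z\in\overline{\mathbb F}^N$. Use $e=z+\tau x+\tau^2y$ as a coordinate in place of $z$. By (6.1), the polynomial vector $(\det L_{11})S$ vanishes on a dense open subset of the subspace $e=0$. Its entries therefore lie in the ideal generated by the entries of $e$. Thus
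$$S=\mathcal T(x,y,z,\tau)\,(z+\tau x+\tau^2y),$$
where $\mathcal T$ is an $N\times N$ polynomial matrix divided by $\det L_{11}$.

Put $T(x,y)=\mathcal T(x,y,0,0)$. Setting $x=y=0$ and $\tau=0$ shows that $T_0=T(0,0)$. When $z=0$, the coefficient of $\tau$ in $S$ is $T(x,y)x$. When $z=x=0$, the coefficient of $\tau^2$ is $T(0,y)y$. So (6.1) implies that, on a Zariski neighborhood of $(x,y)=(0,0)$,
$$T(x,y)x=0\iff x=0,\qquad\quad T(0,y)y=0\iff y=0.\tag{6.2}$$

Let $R$ be the local ring of $\overline{\mathbb F}[x,y]$ at the origin. Let $\mathfrak p$ be the prime ideal generated by the entries of $x$, and let $J$ be the ideal generated by the entries of $Tx$. By the first equivalence in (6.2) and the Nullstellensatz, $\sqrt J=\mathfrak p$. Thus $J$ has height $N$, and Theorem 2.4(a) shows that it is $\mathfrak p$-primary.

By the second equivalence, Theorem 2.4(b) applies to $T(0,y)$ in the regular local ring $R/\mathfrak p$. It gives $\det T\notin\mathfrak p$. The entries of $(\det T)x=(\operatorname{adj}T)Tx$ lie in $J$. Since $J$ is $\mathfrak p$-primary, the entries of $x$ lie in $J$. Hence $x=UTx$ for some $U\in R^{N\times N}$, and comparing linear terms gives $I=U(0,0)T_0$. ∎

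*Proof of Theorem 5.2(b).* Let $X$ be a right minimal basis of $L_0$, with column degrees $\epsilon_1,\dots,\epsilon_n$. Let $Y$ be a left minimal basis, with row degrees $\eta_1,\dots,\eta_m$. Define the $N\times N$ matrix polynomial $\Theta$ by
$$\Theta(\lambda)\operatorname{vec}E=\operatorname{vec}\big(Y\mathcal L_1[E]X\big)\quad\text{for constant matrices }E.$$
At each $\lambda_0$, Lemma 6.1 applies with $X_0=X(\lambda_0)$ and $Y_0=Y(\lambda_0)$, and its map $T_0$ is $\Theta(\lambda_0)$. Therefore $\Theta$ is unimodular, and
$$\operatorname{vec}\big(Y\mathcal L_1[\lambda^dE]X\big)=\lambda^d\,\Theta(\lambda)\operatorname{vec}E.\tag{6.3}$$
It follows that row $(i,j)$ of $\Theta$ has degree at most
$$\delta_{ij}=\ell+\eta_i+\epsilon_j-d.$$
No row of $\Theta$ is zero, so $\delta_{ij}\ge0$.

Let $\Theta_h$ be the matrix whose row $(i,j)$ is the coefficient of $\lambda^{\delta_{ij}}$ in that row of $\Theta$. By (6.3), it represents the map
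$$E\longmapsto Y_h\,\big(\operatorname{rev}_\ell\mathcal L_1[\lambda^dE]\big)(0)\,X_h,$$
where $X_h$ and $Y_h$ consist of the leading coefficients of the columns of $X$ and the rows of $Y$. They have full rank and annihilate $(\operatorname{rev}_\ell L_0)(0)$, which has rank $s$. So they are bases of its null spaces. Apply Lemma 6.1 at $\lambda_0=0$ to the template $P\mapsto\operatorname{rev}_\ell\mathcal L[\operatorname{rev}_dP]$. It shows that $\Theta_h$ is invertible. Hence
$$0=\deg\det\Theta=\sum_{i,j}\delta_{ij},$$
and every $\delta_{ij}$ is zero. Thus the $\epsilon_j$ have a common value $\epsilon$, the $\eta_i$ have a common value $\eta$, and $\epsilon+\eta=d-\ell$. Since $L_0$ has no elementary divisors, Theorem 2.3 gives $\ell s=n\epsilon+m\eta$. ∎

### 6.2. Quadratic terms cannot always be avoided

**Theorem 6.2.** *Let $m\ne n$, $\ell=m+n$ and $d=\ell+2$. There is a quadratic template for $(m,n,d,\ell)$, but no affine one.*

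*Proof.* Since $m+n$ divides neither $2m$ nor $2n$, the only admissible pair is $(1,1)$. By Theorem 5.2, a quadratic template exists. Moreover, every template has $s=1$, and the minimal bases $X,Y$ above have degree one.

Suppose that $\mathcal L=L_0+\mathcal L_1$ is affine, and fix $\lambda_0$. If $P(\lambda_0)=0$, then $L_0(\lambda_0)+t\mathcal L_1[P](\lambda_0)$ has rank one for every $t$. Hence $\mathcal L_1[P](\lambda_0)$ has rank at most one. If it is nonzero, it shares its row space or its column space with $L_0(\lambda_0)$, since otherwise the sum would have rank two. Thus
$$\mathcal L_1[P](\lambda_0)X(\lambda_0)=0\qquad\text{or}\qquad Y(\lambda_0)\mathcal L_1[P](\lambda_0)=0.$$
A vector space is not the union of two proper subspaces, so one of these alternatives holds for all $P$ vanishing at $\lambda_0$.

After transposing if necessary, the first alternative holds for infinitely many $\lambda_0$. Taking $P=(\lambda^d-\lambda_0^d)E$ at these points gives the polynomial identity
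$$\mathcal L_1[\lambda^dE]X=\lambda^d\mathcal L_1[E]X.$$
The left side has degree at most $\ell+1<d$. Therefore $\mathcal L_1[E]X=0$ for every constant $E$, which contradicts Lemma 6.1. ∎

## 7. Recovery of minimal indices, minimal bases and eigenvectors

The templates of Theorems 5.2(a) and 5.5 come with one-sided factorizations $L\Phi=GP$ and $\Psi L=PH$, where $L=\mathcal L[P]$. The matrices $\Phi$ and $\Psi$ are products of the explicit factors in Theorem 4.2 and Lemma 5.4, and may depend on $P$. Let $\tilde\Phi,\tilde\Psi$ be the factors given by (E3).

**Theorem 7.1.** *Let $\mathcal L$ have shifts $(\epsilon,\eta)$, and let $L=\mathcal L[P]$.*

(a) *The maps $v\mapsto\Phi v$ and $g\mapsto g\Psi$ induce bijections from the right and left minimal bases of $P$ to those of $L$. The right minimal indices increase by $\epsilon$, and the left ones by $\eta$.*

(b) *For every $\lambda_0\in\overline{\mathbb F}$, the matrices $\Phi(\lambda_0)$ and $\Psi(\lambda_0)$ give isomorphisms from the right and left null spaces of $P(\lambda_0)$ to those of $L(\lambda_0)$. At infinity the same holds with $\tilde\Psi(0)^T$ and $\tilde\Phi(0)^T$.*

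*Proof.* By (E1), the right null spaces of $P$ and $L$ have the same dimension, both over the rational functions and at each $\lambda_0$. By (E2), $\Phi$ maps the first injectively into the second, hence isomorphically. The same argument applies to $\Psi$, and to $P^\sharp$ and $L^\sharp$ at zero. This proves (b).

Since $\Phi$ has full column rank everywhere, it has a polynomial left inverse. Thus it is a bijection between the polynomial right null vectors of $P$ and those of $L$. By (E4), it raises all their degrees by $\epsilon$. It therefore matches polynomial bases and changes their degree sums by a fixed amount, so it matches minimal bases. The left-hand statement is analogous. ∎

Right minimal bases of $P$, and right eigenvectors for finite eigenvalues, are thus recovered by applying any polynomial left inverse of $\Phi$. The other cases are similar.

## 8. Conclusions

For $\ell<d$, we have characterized the parameters for which a polynomial formula, valid over the algebraic closure, gives strong $\ell$-ifications of all matrix polynomials of a given size and grade. The condition is (1.2), which is strictly weaker than (1.1) for rectangular polynomials. Quadratic formulas always suffice and are sometimes necessary. We have also obtained companion forms with $\ell\nmid d$, settled their existence for $d\ge6\ell$, and characterized the existence of $T$-palindromic templates in characteristic other than two.

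We have not classified the smaller grades that admit an affine template or a companion form. Theorem 6.2 shows that (1.2) alone does not suffice there. The conditioning and backward errors of the new constructions also remain to be studied.
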